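# WHEN DOES THE EXACT STEPSIZE RULE FORCE THE PROJECTED GRADIENTS TO ZERO?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projected gradients generated by the gradient projection method with bounded exact stepsizes, for an objective function that is bounded below and has a Lipschitz continuous gradient on a closed convex set. We show that they can fail to tend to zero only if the iterates converge at least cubically to a stationary point $x^*$. More precisely, the quotients $\|x^{k+1}-x^*\|/\|x^k-x^*\|^3$ must then be summable. The failure does occur, for a strongly convex quadratic function on a compact convex set in $R^3$ and an open set of starting points, and the summability statement is best possible. It cannot occur on a polyhedron, on a spectrahedron, or in the plane. For a $\nu$-Hölder continuous gradient the sharp order is $1+2\nu$.

*Mathematics subject classification:* 90C30, 65K05.

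*Key words:* Gradient projection method, Exact stepsize rule, Projected gradient, Cubic convergence, Finite identification.

## 1. Introduction

Let $\Omega\subseteq R^n$ be nonempty, closed and convex, and let $f$ be continuously differentiable on $\Omega$. Our problem is

$$\min\{f(x)\mid x\in\Omega\}.\tag{1}$$

Write $P$ for the projection onto $\Omega$, and $T(x)$ and $N(x)$ for the tangent and normal cones at $x\in\Omega$. The stationary points of (1) form the set $\Omega^*=\{x\in\Omega\mid-\nabla f(x)\in N(x)\}$.

The gradient projection method of Goldstein [6] and Levitin and Polyak [10] searches along the arc $x(\alpha):=P[x-\alpha\nabla f(x)]$ and sets

$$x^{k+1}=x^k(\alpha_k).\tag{2}$$

Exact minimization along this arc goes back to McCormick and Tapia [11], and Hager and Park [8] showed how to carry it out for a formulation of graph partitioning. Following Xiu, Wang and Kong [12], we use the bounded exact stepsize rule

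$$\alpha_k\in\arg\min\{f(x^k(\alpha))\mid\alpha\in[0,c]\},\tag{3}$$

with a fixed $c>0$.

The projected gradient $\nabla_\Omega f(x)$ is the projection of $-\nabla f(x)$ onto $T(x)$. It vanishes exactly on $\Omega^*$, but its norm is only lower semicontinuous. Convergence of $\{x^k\}$ to a stationary point therefore does not imply that

$$\lim_{k\to\infty}\nabla_\Omega f(x^k)=0;\tag{4}$$

see [9] for a general discussion of such discontinuities. Property (4) ensures that a stopping test on $\|\nabla_\Omega f(x^k)\|$ is eventually met. Moreover, Burke and Moré [2] proved that if $\Omega$ is a polyhedron and $x^k\to x^*\in\Omega^*$, then (4) holds if and only if the iterates enter and remain in the face exposed by $-\nabla f(x^*)$.

For the Armijo rule, Calamai and Moré [3] established (4) whenever $f$ is bounded below and $\nabla f$ is uniformly continuous. For rule (3), the best results known to us are two theorems of [12].

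* Theorem 3.2 there says that *either* (4) holds *or* $\{x^k\}$ converges to a stationary point. It assumes that $f$ is bounded below and that $\nabla f$ is absolutely continuous, in a sense which turns out to mean Lipschitz continuous (Remark 2.1).
* Theorem 3.4 there gives (4) for solvable convex problems with Lipschitz continuous gradient, *provided* that $\inf_k\alpha_k>0$.

This raises a question which does not seem to have been considered: can (4) really fail under the exact rule, and what do the iterates do when it fails? The counterexamples of Gonzaga [7] and of Bolte and Pauwels [1] do not answer it. They concern nonconvergence of the iterates in unconstrained problems, where $\nabla_\Omega f=-\nabla f$ is continuous.

We answer the question in Section 3. Suppose that $f$ is bounded below and $\nabla f$ is Lipschitz continuous. If (4) fails, then $x^k\to x^*\in\Omega^*$ and

$$\sum_k\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|^3}<\infty.$$

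No convexity or growth condition on $f$ is needed, and Theorem 3.1 gives the corresponding statement for every Dini continuous gradient. Theorem 3.2 deduces (4), with no lower bound on the stepsizes, for polyhedra, spectrahedra, systems of smooth convex inequalities with a Slater point, and all planar sets. Theorem 3.3 shows that (4) can fail in $R^3$ for a strongly convex quadratic function, and that the terms of the above series can then eventually exceed those of any prescribed convergent positive series.

## 2. Some Lemmas

We work under the following assumption.

**(A)** *The function $f$ is bounded below on $\Omega$, and $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$ for $x,y\in\Omega$. Here $\omega$ is continuous, concave and nondecreasing, $\omega(0)=0$, $\omega(t)>0$ for $t>0$, and $\int_0^1\omega(t)t^{-1}dt<\infty$.*

The main example is $\omega(t)=Lt^\nu$ with $0<\nu\le1$. The integral (Dini) condition is used only through the estimate

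$$\Psi(s):=\sum_{l\ge0}\omega(2^{-l}s)\le\frac1{\ln2}\int_0^{2s}\frac{\omega(t)}t\,dt\longrightarrow0\qquad(s\downarrow0).\tag{5}$$

**Remark 2.1.** Absolute continuity in [12, Definition 2.1] provides a $\delta>0$ such that, for finite subsets $\{y^i\}$ of $\Omega$, the inequality $\sum_{i,j}\|y^i-y^j\|<\delta$ implies $\sum_{i,j}\|\nabla f(y^i)-\nabla f(y^j)\|<1$. Given $x,y\in\Omega$ with $0<2\|x-y\|<\delta$, let $r$ be the largest integer with $2r^2\|x-y\|<\delta$. Letting $r$ points of $[x,y]$ tend to $x$ and $r$ others tend to $y$, we get
$$\|\nabla f(x)-\nabla f(y)\|\le\frac1{2r^2}\le\frac4\delta\|x-y\|.$$
As $\Omega$ is convex, $\nabla f$ is Lipschitz continuous. Thus (A) is strictly weaker than the hypothesis of [12, Theorem 3.2].

The first lemma collects standard facts; see [3], and also [5] for (iii).

**Lemma 2.1.** *Let $x\in\Omega$. Then*

(i) *$P[x+\zeta]=x$ if and only if $\zeta\in N(x)$;*

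(ii) *$\langle\nabla f(x),x-x(\alpha)\rangle\ge\|x-x(\alpha)\|^2/\alpha$ for $\alpha>0$;*

(iii) *$\|x-x(\alpha)\|/\alpha$ is nonincreasing in $\alpha>0$;*

(iv) *$\|\nabla_\Omega f(x)\|=\operatorname{dist}(-\nabla f(x),N(x))=\max\{-\langle\nabla f(x),d\rangle\mid d\in T(x),\ \|d\|\le1\}$.*

By (ii) and the mean value theorem,

$$f(x)-f(x(\alpha))\ge\|x-x(\alpha)\|\Big(\frac{\|x-x(\alpha)\|}\alpha-\omega(\|x-x(\alpha)\|)\Big).\tag{6}$$

Together with (i) and (iii), this shows that $f(x(\alpha))<f(x)$ for small $\alpha>0$ whenever $x\notin\Omega^*$.

If some iterate is stationary, the sequence is constant from then on and (4) is trivial. In this section we therefore let $\{x^k\}$ be generated by (2) and (3), under (A), with no iterate stationary. Then $\alpha_k>0$ and $x^{k+1}\ne x^k$, and we put

$$g^k=\nabla f(x^k),\qquad s_k=\|x^k-x^{k+1}\|,\qquad u^k=\frac{x^k-x^{k+1}}{s_k},$$
$$p_k=\frac{s_k}{\alpha_k},\qquad\zeta^k=p_ku^k-g^k,\qquad\eta_k=\omega(2s_k).$$

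**Lemma 2.2.** *We have $s_k\to0$, $\zeta^k\in N(x^{k+1})$, and*

$$\langle g^k,u^k\rangle\ge p_k,\qquad\langle g^k,u^{k+1}\rangle\ge p_{k+1}-\eta_k,\tag{7}$$

$$p_{k+1}\le\|\nabla_\Omega f(x^{k+1})\|\le p_k+\eta_k.\tag{8}$$

*Proof.* By [12, Theorem 3.1], $s_k\to0$ whenever $f$ is bounded below and $\nabla f$ is uniformly continuous. Since $x^k-\alpha_kg^k=x^{k+1}+\alpha_k\zeta^k$, the vector $\zeta^k$ is normal at $x^{k+1}$. Lemma 2.1 (ii) and $\|g^{k+1}-g^k\|\le\eta_k$ give (7). For (8), apply Lemma 2.1 (iv) at $x^{k+1}$ with the tangent vector $-u^{k+1}$ and the normal vector $\zeta^k$. $\square$

The next lemma is the key to our analysis. It exploits the fact that nothing is gained by following the arc *beyond* $\alpha_k$.

**Lemma 2.3.** *Suppose that $2\alpha_k\le c$ and $0<t\le\alpha_k$, and let $h=x^{k+1}-x^k(\alpha_k+t)$. Then*

$$0\le\langle g^k,h\rangle\le\eta_k\|h\|,\tag{9}$$

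*and for every $z\in\Omega$,*

$$t\langle g^k,x^{k+1}-z\rangle\le\alpha_k\langle\zeta^k,x^{k+1}-z\rangle+\tfrac12\|x^{k+1}-z\|^2+\tfrac12t^2\eta_k^2.\tag{10}$$

*Proof.* The point $y=x^k(\alpha_k+t)$ equals $P[x^{k+1}+\alpha_k\zeta^k-tg^k]$. Hence it maximizes over $\Omega$ the function

$$\Phi(z)=t\langle g^k,x^{k+1}-z\rangle-\alpha_k\langle\zeta^k,x^{k+1}-z\rangle-\tfrac12\|x^{k+1}-z\|^2.$$

From $\Phi(y)\ge\Phi(x^{k+1})=0$ and $\langle\zeta^k,h\rangle\ge0$ we get $\langle g^k,h\rangle\ge0$.

Lemma 2.1 (iii) gives $\|y-x^k\|\le2s_k$, so the whole segment $[x^{k+1},y]$ lies within distance $2s_k$ of $x^k$. By (3) and the mean value theorem,

$$0\le f(y)-f(x^{k+1})\le-\langle g^k,h\rangle+\eta_k\|h\|,$$

which proves (9). Consequently $\Phi(z)\le\Phi(y)\le t\eta_k\|h\|-\frac12\|h\|^2\le\frac12t^2\eta_k^2$ for all $z\in\Omega$. This is (10). $\square$

Define $\gamma_k=p_k-p_{k+1}+\eta_k$, which is nonnegative by (8). We now show that if $p_k$ stays away from zero and does not drop much, then the next step is far shorter than the present one.

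**Lemma 2.4.** *Let $b>0$. For all sufficiently large $k$ such that $p_{k+1}\ge b$ and $p_k-p_{k+1}\le b/8$,*

$$s_{k+1}\le24b^{-3}\gamma_k\eta_k^2s_k\le4b^{-2}\eta_k^2s_k.\tag{11}$$

*Proof.* Put $a=b/2$, and let $k$ be so large that $\eta_k\le b/24$ and $2s_k\le ca$. Then

$$p_k\ge p_{k+1}-\eta_k\ge a,\qquad\alpha_k\le s_k/a\le c/2,\qquad\gamma_k\le a/3.$$

By (7), $\langle g^k,u^{k+1}\rangle\ge a$ and $\langle\zeta^k,u^{k+1}\rangle\le\gamma_k$. Set

$$r=\min\{s_{k+1},\ \alpha_k\eta_k^2/a\},\qquad z=x^{k+1}-ru^{k+1},\qquad t=ar/\eta_k^2.$$

Then $z\in[x^{k+1},x^{k+2}]\subseteq\Omega$ and $0<t\le\alpha_k$, so (10) yields

$$\frac{a^2r^2}{\eta_k^2}\le\alpha_k\gamma_kr+\frac{r^2}2+\frac{a^2r^2}{2\eta_k^2}.$$

Since $\eta_k\le a/2$, it follows that

$$r\le\frac{8\gamma_k\alpha_k\eta_k^2}{3a^2}\le\frac89\cdot\frac{\alpha_k\eta_k^2}a.$$

The minimum defining $r$ must therefore be $s_{k+1}$. Substituting $\alpha_k\le s_k/a$, and then $\gamma_k\le b/6$, we obtain (11). $\square$

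The last lemma concerns only the feasible set.

**Definition 2.1.** *The set $\Omega$ has property (Q) if for each $x^*\in\Omega$ there is a constant $C$ such that*

$$\langle\zeta,x-x^*\rangle\le C\|\zeta\|\,\|x-x^*\|^2\tag{12}$$

*for all $x\in\Omega$ near $x^*$ and all $\zeta\in N(x)$.*

This is the strong (b)-regularity of Davis, Drusvyatskiy and Jiang [4, Definition 3.2], taken along single points. We verify it directly for the sets that we need.

**Lemma 2.5.** *Let $\Omega=\{x\in\Lambda\mid G(x)\succeq0\}$, where $\Lambda$ is an affine subspace and $G$ is a symmetric matrix valued map on $R^n$ which is concave in the semidefinite order and has a locally Lipschitz continuous derivative. If $G(\bar x)\succ0$ for some $\bar x\in\Lambda$, then $\Omega$ has property (Q). In particular, the following sets have property (Q):*

(i) *every nonempty spectrahedron $\{x\mid A(x)\succeq0\}$ with $A$ affine, and hence every nonempty polyhedron;*

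(ii) *every set given by finitely many convex inequalities with locally Lipschitz continuous gradients and a Slater point.*

*Proof.* Let $x\in\Omega$ be near $x^*$ and let $\zeta\in N(x)$. Then $x$ maximizes $\langle\zeta,\cdot\rangle$ over $\Omega$. By convex duality under Slater's condition, there is a matrix $S\succeq0$ with $SG(x)=0$ such that $x$ maximizes $\langle\zeta,\cdot\rangle+\langle S,G(\cdot)\rangle$ over $\Lambda$. Comparing the values at $x$ and $\bar x$ gives $\langle S,G(\bar x)\rangle\le\langle\zeta,x-\bar x\rangle$, so $\operatorname{tr}S=O(\|\zeta\|)$. The first order condition at $x$ gives

$$\langle\zeta,x-x^*\rangle=\langle S,G'(x)(x^*-x)\rangle=\langle S,G(x^*)\rangle+O(\|\zeta\|\,\|x-x^*\|^2).$$

Choose $\lambda>0$ no larger than any positive eigenvalue of $G(x^*)$. Then $\lambda G(x^*)\preceq G(x^*)^2$. Since $SG(x)=G(x)S=0$,

$$\lambda\langle S,G(x^*)\rangle\le\langle S,G(x^*)^2\rangle=\langle S,(G(x^*)-G(x))^2\rangle=O(\|\zeta\|\,\|x-x^*\|^2).$$

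This proves (12).

For (ii), take $G$ diagonal. For (i), let $\Lambda$ be the affine hull of $\Omega$ and let $\bar x$ be a relative interior point. Every $x\in\Omega$ occurs with positive weight in a convex combination of points of $\Omega$ equal to $\bar x$. So $A(x)$ vanishes on $\ker A(\bar x)$ for all $x\in\Omega$, and hence for all $x\in\Lambda$. Now take for $G$ the compression of $A$ to $(\ker A(\bar x))^\perp$. If that space is trivial, then $\Omega=\Lambda$ and (12) is obvious. $\square$

## 3. Main Results

Our first theorem describes every way in which (4) can fail. Its proof begins with a crossing argument modelled on [12, Lemma 2.5], in which Lemma 2.4 takes the place of absolute continuity.

**Theorem 3.1.** *Let (A) hold, and let $\{x^k\}$ be generated by (2) and (3). Then the limit $\varepsilon=\lim_{k\to\infty}\|\nabla_\Omega f(x^k)\|$ exists and is finite. If $\varepsilon>0$, then $\{x^k\}$ converges to some $x^*\in\Omega^*$, and the errors $e_k=\|x^k-x^*\|$ are positive and satisfy*

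$$\sum_k\frac{e_{k+1}}{e_k\,\omega(e_k)^2}<\infty.\tag{13}$$

*In particular, if $\varepsilon>0$ and $\nabla f$ is $\nu$-Hölder continuous, $0<\nu\le1$, then $\sum_ke_{k+1}/e_k^{1+2\nu}<\infty$.*

*Proof.* We may assume that no iterate is stationary.

We first show that $\{p_k\}$ has a limit in $[0,\infty]$. Otherwise there are numbers $b,b'$ with

$$\liminf p_k<b<b'<\limsup p_k,\qquad b'\le9b/8.$$

Hence there are arbitrarily large indices $j<m$ such that $p_j<b$, $p_m>b'$, and $b\le p_i\le b'$ for $j<i<m$. For large $j$, Lemma 2.4 applies to each such $i$ and gives $s_{i+1}\le s_i/2$. By (8),

$$b'-b<p_m-p_j\le\sum_{i=j}^{m-1}\eta_i\le\eta_j+\Psi(2s_{j+1}).$$

By (5), the right side tends to zero as $j\to\infty$, which is impossible.

Let $\varepsilon=\lim p_k$. By (8), this is also the limit of $\|\nabla_\Omega f(x^k)\|$. Suppose that $\varepsilon>0$. From (6) we have $f(x^k)-f(x^{k+1})\ge s_k(p_k-\eta_k)$, so $\sum s_k<\infty$ and $x^k$ converges to some $x^*\in\Omega$. Since $p_k\le\|g^k\|$ by (7), $\varepsilon$ is finite. Passing to the limit in $f(x^{k+1})\le f(x^k(\alpha))$ gives $f(x^*)\le f(x^*(\alpha))$ for all $\alpha\in[0,c]$. By the observation after (6), $x^*\in\Omega^*$. In particular $e_k>0$.

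It remains to prove (13). With $b=\varepsilon/2$, inequality (11) holds for all large $k$. Hence $s_{k+1}/s_k\to0$, and $\sum\eta_k<\infty$ by (5). The differences $p_k-p_{k+1}$ telescope, so $\sum\gamma_k<\infty$. A second use of (11) gives

$$\sum_k\frac{s_{k+1}}{s_k\eta_k^2}<\infty.$$

Finally, $\sum_{j>k}s_j=o(s_k)$, and therefore

$$x^k-x^*=s_ku^k+o(s_k),\qquad e_k/s_k\to1.\tag{14}$$

By concavity, $\eta_k\le\omega(4e_k)\le4\omega(e_k)$ for large $k$, and (13) follows. $\square$

For the usual constraint sets the exceptional case can be excluded.

**Theorem 3.2.** *Let (A) hold, and suppose that $\Omega$ has property (Q) or that $n\le2$. Then every sequence generated by (2) and (3) satisfies (4).*

*Proof.* Suppose that $\varepsilon>0$ in Theorem 3.1. Then $\alpha_k=s_k/p_k\to0$, the vectors $g^k$ and $\zeta^k$ are bounded, and $e_{k+1}=o(\alpha_k)$. By (7) and (14),

$$\langle g^k,x^{k+1}-x^*\rangle\ge(\varepsilon-o(1))e_{k+1}.$$

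For large $k$ we may take $z=x^*$ and $t=e_{k+1}/\varepsilon$ in (10). This gives

$$\alpha_k\langle\zeta^k,x^{k+1}-x^*\rangle\ge\big(\tfrac12-o(1)\big)e_{k+1}^2.\tag{15}$$

Under (Q) the left side is $o(e_{k+1}^2)$, a contradiction. This also covers $n=1$, where $\Omega$ is a polyhedron.

Now let $n=2$, and fix a large $k$. By (15), $\zeta^k\ne0$. For $t\in[0,\alpha_k]$ put

$$h(t)=x^{k+1}-x^k(\alpha_k+t),\qquad r(t)=\alpha_k\zeta^k-tg^k+h(t)\in N(x^k(\alpha_k+t)).$$

If $h(\alpha_k)=0$, then $p_ku^k-2g^k\in N(x^{k+1})$. Its inner product with $u^{k+1}$ is then nonnegative, so $p_k\ge2(p_{k+1}-\eta_k)$ by (7). This is false for large $k$. Thus the largest zero $t_0$ of $h$ satisfies $t_0<\alpha_k$.

Let $d$ be a limit point of $h(t)/\|h(t)\|$ as $t\downarrow t_0$, and let $r_0=r(t_0)\in N(x^{k+1})$. From $\langle r(t),h(t)\rangle\le0\le\langle r_0,h(t)\rangle$ and (9) we obtain

$$\langle r_0,d\rangle=0,\qquad|\langle g^k,d\rangle|\le\eta_k.$$

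Also $r_0\ne0$. Indeed, $r_0=\alpha_k\zeta^k$ if $t_0=0$, and $\langle r_0,u^k\rangle\le-t_0p_k<0$ otherwise.

Since $\langle r_0,u^k\rangle\le0\le\langle r_0,u^{k+1}\rangle$, some convex combination $\bar u$ of $u^k$ and $u^{k+1}$ is orthogonal to $r_0$. In the plane, $\bar u$ must be a multiple of $d$. As $\|\bar u\|\le1$, (7) gives

$$\min\{p_k,\ p_{k+1}-\eta_k\}\le\langle g^k,\bar u\rangle\le\eta_k.$$

Letting $k\to\infty$, we get $\varepsilon\le0$, a contradiction. $\square$

On these sets the stepsize hypothesis of [12, Theorem 3.4] is therefore unnecessary, and we obtain finite identification.

**Corollary 3.1.** *Let $f$ be convex with Lipschitz continuous gradient, let $\Omega^*\neq\emptyset$, and let $\Omega$ be as in Theorem 3.2. Then a sequence generated by (2) and (3) converges to some $x^*\in\Omega^*$ and satisfies (4). Moreover, for all large $k$:*

(i) *if $\Omega$ is a polyhedron, then $x^k$ lies in the face exposed by $-\nabla f(x^*)$;*

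(ii) *if $\Omega$ is the positive semidefinite cone in the space of symmetric $m\times m$ matrices, and $\operatorname{rank}x^*+\operatorname{rank}\nabla f(x^*)=m$, then $\operatorname{rank}x^k=\operatorname{rank}x^*$.*

*Proof.* Convergence is [12, Theorem 3.3], and (4) is Theorem 3.2. Part (i) follows from the theorem of [2] quoted in Section 1. In case (ii), Lemma 2.1 (iv) and (4) provide matrices $S_k\succeq0$ with $S_kx^k=0$ and $S_k\to\nabla f(x^*)$. Thus $\operatorname{rank}x^k+\operatorname{rank}S_k\le m$, and the claim follows from lower semicontinuity of the rank. $\square$

We now show that the exceptional case does occur in $R^3$, and that (13) is sharp for every Hölder exponent. For $0<\nu\le1$ let

$$f(x)=x_1+x_2+\frac{|x_1-x_3|^{1+\nu}}{1+\nu}+\frac12\|x\|^2,\qquad x\in R^3.\tag{16}$$

This function is strongly convex, its gradient is $\nu$-Hölder continuous on bounded sets, and it is quadratic when $\nu=1$.

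**Theorem 3.3.** *Let $f$ be given by (16), let $c>0$, and let $\{\rho_k\}$ be any summable sequence of positive numbers. There are a compact convex set $\Omega\subset R^3$ with $\Omega^*=\{0\}$ and a nonempty open set $U\subset\Omega$ such that, for every $x^0\in U$, the method (2) and (3) has the following properties:*

(i) *$x^k\to0$, but $\|\nabla_\Omega f(x^k)\|\to1$;*

(ii) *$\|x^{k+1}\|\ge\rho_k\|x^k\|^{1+2\nu}$ for all large $k$;*

(iii) *the iterates are uniquely determined, and for $k\ge1$ the stepsize $\alpha_k$ is the only minimizer of $f(x^k(\alpha))$ over all $\alpha\ge0$.*

*Proof.* We construct points $X_k$ and $W_k$ such that the arc from $X_k$ runs straight to $X_{k+1}$, turns towards $W_k$, and stops at $W_k$. The second segment is a descent direction for the gradient at $X_k$, but $f$ increases along it. So the search ends at $X_{k+1}$, although a steep edge leads on to $X_{k+2}$.

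*Step 1: the set.* Let $\delta>0$ be small. Choose $q_k>0$ with $\sum q_k\le\delta$ and $q_k=2\rho_k+2^{-k}$ for all large $k$. Starting from $0<a_0<\min\{1,c/2\}$, define

$$\theta_k=a_k^\nu,\qquad a_{k+1}=q_k\theta_k^2a_k.$$

Since $a_k\le a_0^{(1+2\nu)^k}$ and $\inf_k2^kq_k>0$, we can take $a_0$ so small that

$$\theta_k\le\delta q_k\quad\text{for all }k.\tag{17}$$

In this proof, $o(1)$ denotes a quantity that tends to zero *as $\delta\to0$, uniformly in all indices*, and $o(A)$ means $o(1)A$. We fix $\delta$ small enough for the finitely many resulting estimates to have the stated signs. Note that $a_k$, $\theta_k$, $a_{k+1}/a_k$ and $\theta_{k+1}/\theta_k$ are all $o(1)$.

Put

$$m_k=10\sum_{j\ge k}q_j,\qquad b_k=\sum_{j\ge k}m_j(a_j-a_{j+1}),\qquad X_k=(a_k,b_k,0),\qquad E_k=(1,m_k,0).$$

Then $m_k=o(1)$, $0<b_k\le m_ka_k$, and $X_k-X_{k+1}=(a_k-a_{k+1})E_k$. The gradient $g^k=\nabla f(X_k)=(1+\theta_k+a_k,\ 1+b_k,\ -\theta_k)$ has the orthogonal decomposition

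$$g^k=\kappa_kE_k-\lambda_kH_k,\qquad H_k=(m_k,-1,\mu_k),\tag{18}$$

where

$$\kappa_k=\frac{g^k_1+m_kg^k_2}{1+m_k^2}=1+o(1),\qquad\lambda_k=\frac{g^k_2-m_kg^k_1}{1+m_k^2}=1+o(1),\qquad\mu_k=\frac{\theta_k}{\lambda_k}.$$

Let $W_k=(-a_{k+1},4a_{k+1},w_k)$ and $D_k=W_k-X_{k+1}$, with $w_k$ determined by $\langle H_k,D_k\rangle=0$. Explicitly,

$$w_k=\frac{(4+2m_k)a_{k+1}-b_{k+1}}{\mu_k}=(4+o(1))\frac{a_{k+1}}{\theta_k}=(4+o(1))q_k\theta_ka_k.\tag{19}$$

We call $0$ and the points $X_k,W_k$ ($k\ge0$) the generators. They form a compact set, and we let $\Omega$ be their convex hull. It has nonempty interior, because $0,X_0,X_1,W_0$ are affinely independent. Since $\nabla f(0)=(1,1,0)$ has nonnegative inner product with every generator, and $f$ is strongly convex, $\Omega^*=\{0\}$.

*Step 2: three normal vectors.* We have $\langle E_k,D_k\rangle=-(2+o(1))a_{k+1}$ and $\|D_k\|=(1+o(1))w_k$. Define

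$$\alpha_k=\frac{a_k-a_{k+1}}{\kappa_k}=(1+o(1))a_k,\qquad t_k=-\frac{\|D_k\|^2}{\kappa_k\langle E_k,D_k\rangle}=(8+o(1))q_ka_k,$$

$$F_k=\kappa_kE_k+D_k/t_k,\qquad R_k=(\alpha_k+t_k)\lambda_kH_k-t_kF_k.$$

Then $F_k$ and $R_k$ are orthogonal to $D_k$, and $(\alpha_k+t_k)\lambda_k=(1+o(1))a_k$. Since $\|D_k\|/t_k=(\frac12+o(1))\theta_k$, we have $F_k=(1,0,0)+o(1)$. The third coordinate of $F_k$ is positive. Moreover, (19) gives $\langle g^k,W_k\rangle=-(1+o(1))a_{k+1}$.

We claim that every generator $Z$, and hence every $Z\in\Omega$, satisfies

$$\langle H_k,Z-X_{k+1}\rangle\le0,\qquad\langle R_k,Z-X_{k+1}\rangle\le0,\qquad\langle g^k,Z\rangle\ge\langle g^k,W_k\rangle.\tag{20}$$

There are four cases.

(a) $Z=X_{k+1}$ or $Z=W_k$. The first two relations are equalities, and $\langle g^k,X_{k+1}\rangle>0$.

(b) $Z=X_j$ with $j\le k$. Here
$$\langle H_k,Z-X_{k+1}\rangle=\sum_{i=j}^k(a_i-a_{i+1})(m_k-m_i)\le0.$$
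Also $\langle F_k,Z-X_{k+1}\rangle=(1+o(1))a_j>0$ and $\langle g^k,Z\rangle>0$. These give (20).

(c) $Z=W_j$ with $j<k$. By (19), $\theta_kw_j=o(a_{j+1})$. Hence

$$\langle H_k,Z-X_{k+1}\rangle=-(4+o(1))a_{j+1},\qquad\langle F_k,Z-X_{k+1}\rangle\ge-(1+o(1))a_{j+1}.$$

As $t_k=o(a_k)$, we get $\langle R_k,Z-X_{k+1}\rangle\le-(4+o(1))a_ka_{j+1}$. Finally, $\langle g^k,Z\rangle=(3+o(1))a_{j+1}>0$.

(d) $Z=0$, or $Z=X_j$ with $j\ge k+2$, or $Z=W_j$ with $j\ge k+1$. By (19) and (17), $\|Z\|\le\theta_ka_{k+1}=o(q_ka_{k+1})$. On the other hand,
$$\langle H_k,X_{k+1}\rangle=m_ka_{k+1}-b_{k+1}\ge(m_k-m_{k+1})a_{k+1}=10q_ka_{k+1}.$$
Therefore

$$\langle H_k,Z-X_{k+1}\rangle\le-(10+o(1))q_ka_{k+1}.\tag{21}$$

Since $\langle F_k,Z-X_{k+1}\rangle=-(1+o(1))a_{k+1}$, it follows that

$$\langle R_k,Z-X_{k+1}\rangle\le(-10+8+o(1))q_ka_ka_{k+1}<0.$$

Also $\langle g^k,Z\rangle=o(a_{k+1})$. This completes the verification of (20).

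*Step 3: the arc from $X_k$.* By (20), $H_k$ is normal to $\Omega$ on the triangle $\Delta_k=\operatorname{conv}\{X_k,X_{k+1},W_k\}$, $R_k$ is normal on $[X_{k+1},W_k]$, and $-g^k$ is normal at $W_k$. By (18),

$$X_k-\alpha g^k=\begin{cases}[X_k-\alpha\kappa_kE_k]+\alpha\lambda_kH_k,&0\le\alpha\le\alpha_k,\\ [X_{k+1}+\tau D_k]+(1-\tau)\alpha_k\lambda_kH_k+\tau R_k,&\alpha=\alpha_k+\tau t_k,\ \ 0\le\tau\le1,\\ [W_k]+R_k-(\alpha-\alpha_k-t_k)g^k,&\alpha\ge\alpha_k+t_k.\end{cases}$$

In each line the bracketed point lies in $\Omega$ and the remainder is normal there. So the bracketed point is $X_k(\alpha)$. The arc thus stays in $\Delta_k$, and it passes through $X_{k+1}$ only at $\alpha=\alpha_k<c$.

Next, $\langle g^{k+1},X_k-X_{k+1}\rangle>0$, and

$$\langle g^{k+1},D_k\rangle=(2+o(1))a_{k+1}-\theta_{k+1}w_k=(2+o(1))a_{k+1}>0.$$

By convexity, $X_{k+1}$ is the only minimizer of $f$ on $\Delta_k$. Hence $\alpha_k$ is the only minimizer of $f(X_k(\alpha))$ over $\alpha\ge0$, and the method maps $X_k$ to $X_{k+1}$.

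As $k\to\infty$, we have $p_k=\kappa_k\|E_k\|\to1$, so $\|\nabla_\Omega f(X_k)\|\to1$ by (8). Moreover $\|X_k\|/a_k\to1$, and $a_{k+1}\ge2\rho_ka_k^{1+2\nu}$ for large $k$. Thus (i)–(iii) hold for every starting point which forces $x^1=X_1$.

*Step 4: an open set of starting points.* Let $x\in\Omega$ be close to $X_0$, and suppose that $f(x(\alpha))\le f(X_1)$ for some $\alpha\in[0,c]$. By Step 3 and compactness, $\alpha$ is close to $\alpha_0$. The vector $x-\alpha\nabla f(x)-x(\alpha)\in N(x(\alpha))$ is then close to $\alpha_0\lambda_0H_0$. For $k=0$, the uniform bound (21) applies to all generators other than $X_0,X_1,W_0$. So this vector exposes a subset of $\Delta_0$. Hence $x(\alpha)\in\Delta_0$, and therefore $x(\alpha)=X_1$.

It thus suffices to find, arbitrarily close to $X_0$, an open subset of $\Omega$ whose arcs pass through $X_1$ at some $\alpha\le c$.

Take $\tilde x$ in the open segment $(X_0,X_1)$, close to $X_0$, and put $\theta=\tilde x_1^{\,\nu}<\theta_0$. As in (18), $\nabla f(\tilde x)=\kappa E_0-\lambda H$ with $\kappa,\lambda>0$ and $H=(m_0,-1,\mu)$, where

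$$\mu=\frac{(1+m_0^2)\,\theta}{1-m_0+b_0-m_0a_0-m_0\theta}<\mu_0.$$

All generators have nonnegative third coordinate, and $w_0>0$. Together with (21), this shows that $\langle H,Z-X_1\rangle$ has a negative upper bound over the generators $Z\ne X_0,X_1$. For $\alpha<c$ slightly larger than $\tilde\alpha=(\tilde x_1-a_1)/\kappa$, the vector

$$r=\tilde x-\alpha\nabla f(\tilde x)-X_1=\alpha\lambda H-(\alpha-\tilde\alpha)\kappa E_0$$

therefore satisfies $\sup\langle r,Z-X_1\rangle<0$, the supremum being over all generators $Z\ne X_1$. This inequality persists under small changes of $r$. Hence $x(\alpha)=X_1$ for all $x\in\Omega$ in a small open ball about $\tilde x$. We take for $U$ the intersection of this ball with the interior of $\Omega$. $\square$

By (iii), the failure is due neither to the bound $c$ nor to a poor choice among several exact stepsizes. With $\nu=1$, the theorem shows that for general $\Omega$ one can drop neither the second alternative in [12, Theorem 3.2] nor the stepsize hypothesis in [12, Theorem 3.4].

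With $\rho_k=(k+1)^{-2}$, it shows that the exponent $1+2\nu$ in Theorem 3.1 cannot be increased, because $\|x^k\|$ decreases faster than geometrically. By Theorem 3.2, the dimension three is the smallest possible.

## 4. Concluding Remarks

The exact rule decreases $f$ at least as much as any other stepsize in $[0,c]$, yet it can lose property (4), which the Armijo rule has. Under (A), the loss can occur only on sets without property (Q) in dimension at least three, and only when the iterates converge at the rate (13). A stopping test based on the projected gradient may then never be met, although for a Lipschitz continuous gradient the number of correct digits eventually at least triples at each iteration.

Two questions remain. We do not know whether the Dini condition in Theorem 3.1 can be relaxed to uniform continuity. Also, the set in Theorem 3.3 has infinitely many vertices, and we do not know whether (4) can fail on a semialgebraic convex set.
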